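# THE PRICE OF FORWARD-ONLY ADAPTATION FOR BATCH-COUPLED OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward-only test-time adaptation minimizes functions of feature statistics, $F(\theta)=\Phi(\mathbb E_x h(\theta,x))$, with two forward passes per sample. For sample-separable losses, giving up backpropagation multiplies the worst-case cost by the dimension $d$. We determine the corresponding price for coupled objectives. Suppose that $F$ is convex, $\Phi$ is $\beta$-smooth, and $d$ exceeds a fixed polynomial in $1/\varepsilon$. Up to logarithms, accuracy $\varepsilon$ then takes
$$\varepsilon^{-2}\min\{\beta^2,\ \beta\sqrt d,\ d/\varepsilon^2\}$$
model evaluations with backpropagation, and only an additive $d/\varepsilon^2$ more with two forward passes. Backpropagation therefore loses its worst-case advantage at $\beta=\sqrt d$. The intermediate rate is attained by searching a subspace that contains a bias-corrected gradient, although the algorithm cannot identify that gradient. For nonconvex, nonsmooth objectives and $\delta\le\varepsilon^2$, both kinds of access need $\widetilde\Theta(d\delta^{-2}\varepsilon^{-3})$ evaluations to find a $(\delta,\varepsilon)$-stationary point. The lower bounds hold even when $\Phi$ is known and every query returns a full Jacobian.

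## 1 INTRODUCTION

Deployed models often have to adapt on hardware that supports only inference. A common approach tunes a prompt until the feature statistics of the target data match those of the source data (Niu et al., 2024). SCOPE (Anonymous, 2027) does this with two forward passes per batch. It perturbs each sample differently and splits the coupled loss difference into sample-wise responses. Its reported accuracy is comparable to that of methods using backpropagation (BP).

However, existing theory does not say whether two passes can compete with BP on such objectives. For separable convex losses they cannot in the worst case: the optimal costs are $d/\varepsilon^2$ and $1/\varepsilon^2$ (Duchi et al., 2015; Shamir, 2017). A coupled objective adds a second task, namely estimating the statistics at which the loss is evaluated. Comparing the two kinds of access requires the optimal cost of this task for each.

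We determine both costs (Table 1). Estimating the statistics can force a polynomial dependence on $d$ even with exact Jacobians. Once that cost dominates, sample-wise perturbations supply the required derivative information within the same budget.

**Table 1:** Minimax numbers of model evaluations, up to logarithms. All rows assume $d\ge\widetilde\Omega(\varepsilon^{-2})$, and the second assumes $d\ge\varepsilon^{-18}$.

| Objective | Coupling | BP | Two forward passes |
|---|---|---|---|
| Convex | $1\le\beta\le\sqrt d$ | $\beta^2/\varepsilon^2$ | $d/\varepsilon^2$ |
| Convex | $\sqrt d<\beta<\sqrt d/\varepsilon^2$ | $\beta\sqrt d/\varepsilon^2$ | $\beta\sqrt d/\varepsilon^2$ |
| Convex | $\sqrt d/\varepsilon^2\le\beta\le\infty$ | $d/\varepsilon^4$ | $d/\varepsilon^4$ |
| Nonconvex, $\delta\le\varepsilon^2$ | $\beta=\infty$ | $d/(\delta^2\varepsilon^3)$ | $d/(\delta^2\varepsilon^3)$ |

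**Contributions.** **1)** We characterize the high-dimensional complexity of convex coupled objectives at every smoothness level, with and without BP. **2)** We introduce a subspace method whose accuracy depends quadratically, rather than linearly, on the error in the estimated statistics. **3)** We prove dimension-dependent lower bounds for algorithms with full derivative access, for both convex minimization and nonconvex stationarity.

## 2 RELATED WORK

### 2.1 Forward-Only Adaptation

Sample-wise perturbations appear in Flipout (Wen et al., 2018), EVA-0 (Chen et al., 2026) and GRZO (Tan et al., 2026). SCOPE extends them to statistic alignment and proves a stationarity bound for a smooth expected batch loss, without a lower bound. Qin & Huang (2026) combine an exact outer derivative with forward probes of the inner map. Our Jacobian probes use these ideas.

### 2.2 Compositional and Zeroth-Order Optimization

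Wang et al. (2017) obtain $O(\varepsilon^{-4})$ complexity when the composition is convex and the outer function is smooth, and they ask for lower bounds. Zhang & Lan (2020) obtain a dimension-free $O(\varepsilon^{-2})$ rate, also for nonsmooth outer functions, under layer-wise convexity and monotonicity. Theorem 1 shows that no such rate is possible when only the composition is convex.

For separable nonconvex Lipschitz losses, stationarity costs $\Theta(\delta^{-1}\varepsilon^{-3})$ gradient queries (Cutkosky et al., 2023; Kornowski, 2026) and $O(d\delta^{-1}\varepsilon^{-3})$ value queries (Kornowski & Shamir, 2024). The closest work on nonsmooth compositions is Liu et al. (2024). They give an $O(d^{7/2}\delta^{-3}\varepsilon^{-5})$ gradient-free method in a model where the outer function is also a stochastic black box.

Our algorithms borrow difference-based tracking (Fang et al., 2018), queries at averaged iterates (Nesterov & Shikhman, 2015; Cutkosky, 2019), and the comparison of subspace search with fixed-step methods (Drori & Taylor, 2020). Our lower bounds use the scale $\varepsilon^2/\sqrt d$ at which Risteski & Li (2016) hide a minimizer from approximate value queries. They also use chains of hidden directions (Woodworth & Srebro, 2016; Arjevani et al., 2023).

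## 3 PRELIMINARY

**Batch-Coupled Objectives.** A model maps a prompt $\theta\in\mathbb R^d$ and a sample $x$ to $h(\theta,x)\in\mathbb R^m$, where $m$ is arbitrary. The objective is
$$F(\theta)=\Phi(\mu(\theta)),\qquad \mu(\theta)=\mathbb E_xh(\theta,x).$$
Letting $h$ collect the entropy, the features and their squares gives the population form of SCOPE's objective.

**Assumption 1 (Regularity).** *The map $h(\cdot,x)$ is $L(x)$-Lipschitz with $\mathbb EL(x)^2\le1$, and $\mathbb E\|h(\theta,x)-\mu(\theta)\|^2\le1$ for all $\theta$. The function $\Phi$ is 1-Lipschitz and has a $\beta$-Lipschitz gradient, where $1\le\beta\le\infty$. The value $\beta=\infty$ imposes no differentiability.*

**Access Models.** The algorithm knows $\Phi$, and we count only queries to $h$. A query names a point $\theta$ and a member $x_i$ of an i.i.d. sequence.

- A *BP algorithm* receives the germ of $h(\cdot,x_i)$ at $\theta$, which includes its value and all existing derivatives. It may reuse samples freely.
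- A *two-pass algorithm* receives only values and queries each sample at most twice.

We write $N_{\rm BP}$ and $N_{\rm 2F}$ for the smallest budgets with which a randomized algorithm meets a given goal on every instance. Thus $N_{\rm BP}\le N_{\rm 2F}$. Throughout, $c,C>0$ are absolute constants, $\mathbb B$ is the unit ball, and
$$\Lambda=\varepsilon^{-2}\min\{\beta^2,\ \beta\sqrt d,\ d/\varepsilon^2\}.$$

**Gaussian Smoothing.** Let $z=\theta+\delta u/\sqrt d$ with $u\sim\mathcal N(0,I_d)$, and put $F_\delta(\theta)=\mathbb EF(z)$. Then $|F_\delta-F|\le\delta$. For Lipschitz $G$ and any square-integrable scalar $X$,
$$\mathbb E\nabla G(z)=\frac{\sqrt d}{\delta}\,\mathbb E[G(z)u],\qquad \|\mathbb E[Xu]\|\le(\mathbb EX^2)^{1/2}.\tag{1}$$

## 4 METHODOLOGY

The method maintains an *anchor*, which is a running estimate of $\mu$ at the current point. We first turn an anchor into a gradient estimate and then remove the leading effect of its error.

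### 4.1 Two-Pass Gradient Estimation

Given $\theta$ and an anchor $y$, draw $z$ as above and take $b+d$ fresh samples. The first $b$ move the anchor to $z$. The others receive independent perturbations $v_i\sim\mathcal N(0,I_d)$:
$$\hat y=y+\frac1b\sum_{i\le b}\big[h(z,x_i)-h(\theta,x_i)\big],\qquad
\hat J=\frac1d\sum_{i>b}\frac{h(z+\gamma v_i,x_i)-h(z-\gamma v_i,x_i)}{2\gamma}\,v_i^\top.\tag{2}$$
A BP algorithm instead uses the single Jacobian $\hat J=Dh(z+\gamma v,x)$. For a correction $\zeta\in\mathbb R^m$, define
$$w=\nabla\Phi(\hat y),\qquad \hat g(\zeta)=\hat J^\top\big(w+\nabla^2\Phi(\hat y)\zeta\big).\tag{3}$$
The derivatives in (3) are those of a mollification of $\Phi$ at a small scale $\gamma'$. When $\beta=\infty$ we use only $\zeta=0$ and read $\beta\|\zeta\|$ as zero.

**Proposition 1 (Three Bias Bounds).** *Fix $\theta,y,\zeta$. Put $e=y-\mu(\theta)$ and $\omega^2=\|e\|^2+\delta^2/b$, and suppose $\|\zeta\|\le\|e\|$. Then $\mathbb E\|\hat g(\zeta)\|^2\le C(1+\beta\|\zeta\|)^2$, and*
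$$\|\mathbb E\hat g(0)-\nabla F_\delta(\theta)\|\le\min\{\beta\omega,\ 2\sqrt d\,\omega/\delta\},\tag{4}$$
$$\|\mathbb E\hat g(\zeta)-\nabla F_\delta(\theta)\|\le\frac{\sqrt d}{\delta}\Big[\big(\mathbb E\langle w,e+\zeta\rangle^2\big)^{1/2}+C\beta\omega^2\Big].\tag{5}$$
*The bias bounds hold up to an additive $\nu(1+\|e\|)$. Any $\nu>0$ is attained by choosing $\gamma',\gamma$ as functions of $d,m,\delta,\nu$.*

We take $\nu=\varepsilon$, so this last term is absorbed into the $O(\varepsilon)$ errors below.

### 4.2 Subspace Correction of the Anchor

The choice $\zeta=-e$ would leave only the quadratic term in (5). It is enough to cancel the part of $e$ in the span of earlier outer gradients.

**Proposition 2 (Residual Energy).** *Let $(e_t)$ be a martingale with $e_0=0$ and $\sum_t\mathbb E\|e_t-e_{t-1}\|^2\le\eta^2$. Let $(w_t)$ be adapted to the same filtration, with $\|w_t\|\le1$. Let $\Pi_t$ project onto $\operatorname{span}(w_1,\dots,w_{t-1})$, and put $\zeta_t=-\Pi_te_t$. Then*
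$$\sum_t\mathbb E\langle w_t,e_t+\zeta_t\rangle^2\le\eta^2.$$

The algorithm does not know $\zeta_t$. Since $\hat g(\zeta)$ is affine in $\zeta$, however, it knows a space of dimension at most $t$ that contains $\hat g(\zeta_t)$. Searching the sum of these spaces does as well as an imaginary learner who knows every correction. The cost of this search is independent of $d$.

### 4.3 Overall Procedure

For convex $F$, set
$$\delta=\varepsilon,\quad T=\lceil\varepsilon^{-2}\rceil,\quad \eta=\Lambda^{-1/2},\quad b=\lceil\varepsilon^2/\eta^2\rceil,\quad n=\lceil16(1+\log T)/\eta^2\rceil.$$
Start from $\theta_0=0$, repeat the following for $t=1,\dots,T$, and output $\theta_T$.

1. Choose $p_t\in\mathbb B$ and an offset $o_t$ as specified below. Set $\theta_t=(1-1/t)\theta_{t-1}+p_t/t$ and $\theta'_t=\theta_t+o_t$.
2. If $t=1$, let $y_1$ be the mean of $h(\theta'_1,x)$ over $n$ samples. Otherwise obtain $y_t$ by adding to $y_{t-1}$ the mean of $h(\theta'_t,x)-h(\theta'_{t-1},x)$ over $\lceil n/t\rceil$ fresh samples.
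3. Apply (2)–(3) at $(\theta'_t,y_t)$ to obtain $w_t$ and $\hat g_t(\cdot)$.

**Plain Variant** ($\beta\le\sqrt d$ or $\beta\ge\sqrt d/\varepsilon^2$). Take $o_t=0$, $p_1=0$ and $p_{t+1}=\operatorname{Proj}_{\mathbb B}(p_t-\varepsilon\hat g_t(0))$.

**Subspace Variant** (all other $\beta$). Put $V_1=\{0\}$ and
$$V_{t+1}=V_t+\operatorname{span}\{\hat g_t(\zeta):\zeta\in\operatorname{span}(w_1,\dots,w_{t-1})\}.$$
Let $o_t$ be a fresh isotropic Gaussian in $V_t$ with $\mathbb E\|o_t\|^2=\varepsilon^6$, or zero if $V_t=\{0\}$. Write $f_t(\theta)=\mathbb E_{o_t}F_\delta(\theta+o_t)$. Choose a random $p_t\in\mathbb B\cap V_t$ such that, conditionally on the history before step $t$,
$$\mathbb E\langle\nabla f_t(\theta_t),p_t-p\rangle\le C\varepsilon\qquad\text{for every }p\in\mathbb B\cap V_t.\tag{6}$$
Appendix A.2 implements this choice with two passes per sample.

## 5 MAIN RESULTS

**Theorem 1 (Convex Objectives).** *Consider instances satisfying Assumption 1 with $F$ convex. The goal is to output $\hat\theta\in\mathbb B$ with $\mathbb EF(\hat\theta)-\min_{\mathbb B}F\le\varepsilon$. If $\varepsilon\le c$ and $d\ge C\varepsilon^{-2}\log(2d)$, then*
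$$\frac{c\Lambda}{\log d}\le N_{\rm BP}\le C\Big(\Lambda\log^2\frac1\varepsilon+K\Big),$$
$$c\Big(\frac{\Lambda}{\log d}+\frac d{\varepsilon^2}\Big)\le N_{\rm 2F}\le C\Big(\Lambda\log^2\frac1\varepsilon+\frac d{\varepsilon^2}+K\Big).$$
*Here $K=\varepsilon^{-20}$ if $\sqrt d<\beta<\sqrt d/\varepsilon^2$, and $K=0$ otherwise. In particular, $K\le\Lambda$ whenever $d\ge\varepsilon^{-18}$.*

For nonconvex $F$, let $\partial_\delta F(\theta)$ be the Goldstein subdifferential, that is, the convex hull of the Clarke subgradients at points within distance $\delta$ of $\theta$.

**Theorem 2 (Nonconvex Objectives).** *Consider instances satisfying Assumption 1 with $\beta=\infty$ and $F(0)-\inf F\le1$. The goal is $\mathbb E\operatorname{dist}(0,\partial_\delta F(\hat\theta))\le\varepsilon$. If $\delta,\varepsilon\le c$ and $d\ge C\varepsilon^{-2}\log(d/\delta)$, then*
$$\frac{c\,d}{\delta^2\varepsilon^3\log(d/\delta)}\le N_{\rm BP}\le N_{\rm 2F}\le C\Big(\frac d{\delta^2\varepsilon^3}+\frac d{\delta\varepsilon^5}\Big).$$
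*For $\delta\le\varepsilon^2$, the two ends differ by one logarithmic factor.*

The two lower bounds for BP share a mechanism. The sample mean is a key that selects a descent direction from a public codebook. Until the key has been estimated accurately, the model's values and derivatives reveal nothing further about that direction.

## 6 DISCUSSION

**Worst-Case Nature.** The hard outer functions are artificial, and the theorems do not say that BP is useless for a particular network. For a coupling with $\beta=O(1)$, Theorem 1 shows that BP keeps its full factor-$d$ advantage.

**Remaining Gaps.** The term $\varepsilon^{-20}$ has not been optimized, and the subspace variant is not proposed as a practical method. For $\delta>\varepsilon^2$, Theorem 2 determines the dependence on $d$ but leaves a factor $\delta/\varepsilon^2$. As in SCOPE, samples interact only through the loss, which excludes batch normalization with test-batch statistics.

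## 7 CONCLUSION

For convex coupled objectives in high dimension, removing backpropagation adds $d/\varepsilon^2$ evaluations to the minimax cost, up to logarithms. This is the cost of forward-only optimization without any coupling. When $\beta\ge\sqrt d$, and for nonsmooth stationarity at small radius, two forward passes per sample are optimal up to logarithms even among algorithms with full derivative access.

---

## A THEORETICAL ANALYSIS AND PROOFS

**Notation and Conventions.** Constant factors in $\varepsilon$ and $\delta$ are removed by rescaling these parameters. Hard instances need to satisfy Assumption 1 only up to constants, since replacing $(h,\Phi)$ by $(h/C,\ \Phi(C\,\cdot)/C^3)$ merely divides $F$ by $C^3$.

We use two standard facts. Projected online gradient descent (OGD) with step $\lambda$ on a unit ball satisfies, for every $p$ in that ball,
$$\sum_t\langle g_t,p_t-p\rangle\le\frac2\lambda+\frac\lambda2\sum_t\|g_t\|^2.\tag{7}$$
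If $G$ is odd and $L$-Lipschitz and $v\sim\mathcal N(0,I_k)$, then Gaussian concentration gives $\mathbb EG(v)^4\le CL^4$. By Cauchy–Schwarz,
$$\mathbb E\|G(v)v\|^2\le CkL^2.\tag{8}$$

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We compute the moments of the probes and then express the bias through function values.

**Moments of the Probes.** Let $\mu_\gamma(z)=\mathbb E\mu(z+\gamma v)$. For fixed $z$ and $a$, Gaussian integration by parts gives $\mathbb E\hat J^\top a=D\mu_\gamma(z)^\top a$. Each response to $a$ is odd and $L(x_i)\|a\|$-Lipschitz in $v_i$. Averaging $d$ of them and using (8) gives $\mathbb E\|\hat J^\top a\|^2\le C\|a\|^2$. Both statements also hold for the BP version. The probes are independent of $(z,\hat y)$, so the second-moment claim follows.

**Removing the Small Scales.** Write $\hat y=\mu(z)+e+\xi(z)$, where $\xi$ is the centred sampling error in (2). For almost every $z$, expectations over the samples satisfy
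$$\mathbb E\xi(z)=0,\quad \mathbb E\|\xi(z)\|^2\le\|z-\theta\|^2/b,\quad \mathbb ED\xi(z)=0,\quad \mathbb E\|D\xi(z)\|_F^2\le d/b.\tag{9}$$
Mollification changes $\Phi$ by at most $\gamma'$, preserves Assumption 1, and bounds its second and third derivatives in terms of $\gamma'$ and $m$. Also $\|\mu_\gamma-\mu\|\le\gamma\sqrt d$.

Replace $\hat y$ by $\mu_\gamma(z)+e+\xi(z)$, and replace $F$ by the mollified $\Phi$ composed with $\mu_\gamma$. By (1), if we choose first $\gamma'$ and then $\gamma$ small, the terms of (4)–(5) change by at most $\nu(1+\|e\|)$ in total. We make these replacements and write $\mu$ for $\mu_\gamma$.

**The Bias Identity.** Put $\Psi=\Phi+\langle\nabla\Phi,\zeta\rangle$, $w_0=\nabla\Phi(\mu(z))$ and $\Delta=e+\xi(z)$, so that $\mathbb E\|\Delta\|^2\le\omega^2$. Then
$$\mathbb E\hat g(\zeta)=\mathbb E[D\mu^\top\nabla\Psi(\hat y)],\qquad \nabla F_\delta(\theta)=\mathbb E[D\mu^\top w_0].$$
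For $\zeta=0$, their difference has norm at most $\beta\omega$.

Now let $G(z)=\Psi(\hat y(z))-F(z)$. The chain rule and (1) give
$$\mathbb E\hat g(\zeta)-\nabla F_\delta(\theta)=\frac{\sqrt d}{\delta}\,\mathbb E[G(z)u]-\mathbb E[D\xi^\top\nabla\Psi(\hat y)].\tag{10}$$
For $\zeta=0$ we have $|G|\le\|\Delta\|$, and the last term is at most $\sqrt{d/b}\le\sqrt d\,\omega/\delta$. This proves (4).

**The Corrected Estimator.** Smoothness gives
$$G=\langle w_0,\xi\rangle+\langle w,e+\zeta\rangle+G_2,\qquad |G_2|\le\tfrac\beta2\|\Delta\|^2+\beta\|\Delta\|\|e\|.$$
The first term has mean zero given $z$, so it contributes nothing to $\mathbb E[Gu]$. By (9), $\mathbb E[|G_2|\mid z]$ has $L^2$ norm at most $C\beta\omega^2$. Hence (1) bounds the first term of (10) by the right side of (5).

In the second term we may subtract $w_0$ from $\nabla\Psi(\hat y)$, because $D\xi$ is centred given $z$. That term is therefore at most $\sqrt{d/b}\,\beta(\omega+\|\zeta\|)\le2\sqrt d\,\beta\omega^2/\delta$. ∎

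*Proof of Proposition 2.* Put $r_t=(I-\Pi_t)e_t=e_t+\zeta_t$. The range of $\Pi_{t+1}$ contains $\Pi_te_t$ and $w_t$. Since $\|w_t\|\le1$,
$$\|(I-\Pi_{t+1})e_t\|^2\le\|r_t-\langle w_t,r_t\rangle w_t\|^2\le\|r_t\|^2-\langle w_t,r_t\rangle^2.$$
The next increment is centred given $e_t$ and $\Pi_{t+1}$, so
$$\mathbb E\|r_{t+1}\|^2\le\mathbb E\|r_t\|^2-\mathbb E\langle w_t,r_t\rangle^2+\mathbb E\|e_{t+1}-e_t\|^2.$$
Summing over $t$, with $r_1=e_1$, proves the claim. ∎

### A.2 Convergence Analysis

*Proof of the upper bounds in Theorem 1.* For the plain variant, put $f_t=F_\delta$ and $\zeta_t=0$. For the subspace variant, take $\zeta_t$ from Proposition 2.

**Anchor Error.** The errors $e_t=y_t-\mu(\theta'_t)$ form a martingale. Since $\mathbb E\|\theta'_t-\theta'_{t-1}\|^2\le(2/t+2\varepsilon^3)^2\le16/t^2$,
$$\sum_t\mathbb E\|e_t-e_{t-1}\|^2\le\sum_{t\le T}\frac{16}{tn}\le\eta^2.$$
In particular, $\mathbb E\omega_t^2\le2\eta^2$.

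**Gradient Error.** Let $B_t$ be the norm of the conditional bias of $\hat g_t(\zeta_t)$ as an estimate of $\nabla F_\delta(\theta'_t)$. We claim that
$$\sum_t\mathbb EB_t\le C\varepsilon T,\qquad \mathbb E\|\hat g_t(\zeta_t)\|^2\le C.\tag{11}$$
In the plain variant, $\eta$ equals $\varepsilon/\beta$ or $\varepsilon^2/\sqrt d$, and the claim follows from Proposition 1 and (4).

In the subspace variant, $\eta^2=\varepsilon^2/(\beta\sqrt d)$. Thus $\beta\eta\le1$, which gives the second-moment bound, and $\eta\le\varepsilon/\sqrt d$. By (5), Cauchy–Schwarz and Proposition 2,
$$\sum_t\mathbb EB_t\le\frac{\sqrt d}{\varepsilon}\big(\sqrt T\,\eta+C\beta T\eta^2\big)+C\varepsilon T\le\sqrt T+C\varepsilon T\le C\varepsilon T.$$

**Implementing the Subspace Search.** Let $k=\dim V_t\le T^2$. If $k=0$, then (6) is trivial. Otherwise put $r=\varepsilon^3$.

To estimate the projection of $\nabla f_t(\theta)$ onto $V_t$, draw $z\sim\mathcal N(\theta,\delta^2I/d)$, a standard Gaussian $v$ in $V_t$, and $n'=\lceil k/(r\varepsilon)^2\rceil$ fresh samples. Let $\hat F$ be $\Phi$ applied to their mean output, and return
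$$\frac{\sqrt k}{2r}\Big[\hat F\big(z+rv/\sqrt k\big)-\hat F\big(z-rv/\sqrt k\big)\Big]v.$$
Each sample is evaluated twice. By (8), the second moment is at most $Ck$. With $F$ in place of $\hat F$ the estimate would be unbiased, so (1) bounds its bias by $\sqrt k/(r\sqrt{n'})\le\varepsilon$.

Run OGD on $\mathbb B\cap V_t$ for $\lceil k/\varepsilon^2\rceil$ steps of size $\varepsilon/k$. At an iterate $p'$, use this estimate at $(1-1/t)\theta_{t-1}+p'/t$. By (7), a uniformly chosen iterate satisfies (6). Over all $t$, the cost is
$$O\Big(T\cdot\frac{T^2}{\varepsilon^2}\cdot\frac{T^2}{(r\varepsilon)^2}\Big)=O(\varepsilon^{-20}).$$

**The Imaginary Learner.** For the analysis only, define $\tilde p_1=0$ and $\tilde p_{t+1}=\operatorname{Proj}_{\mathbb B}(\tilde p_t-\varepsilon\hat g_t(\zeta_t))$. In the plain variant, $\tilde p_t=p_t$. In the subspace variant, $\tilde p_t\in\mathbb B\cap V_t$ by induction, because the projection is a rescaling. This point is determined before step $t$, so (6) applies to it.

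Let $\theta^*$ minimize $F$ on $\mathbb B$. Since $\nabla f_t(\theta_t)=\mathbb E_{o_t}\nabla F_\delta(\theta'_t)$, inequalities (6), (7) and (11) give
$$\sum_t\mathbb E\langle\nabla f_t(\theta_t),p_t-\theta^*\rangle
\le C\varepsilon T+\sum_t\mathbb E\langle\hat g_t(\zeta_t),\tilde p_t-\theta^*\rangle+2\sum_t\mathbb EB_t\le C\varepsilon T.$$

**Accumulation over Iterations.** Put $a_t=F_\delta(\theta_t)-F_\delta(\theta^*)$. We have $p_t-\theta^*=(t-1)(\theta_t-\theta_{t-1})+(\theta_t-\theta^*)$. Each $f_t$ is convex and within $\varepsilon^3$ of $F_\delta$, so
$$\langle\nabla f_t(\theta_t),p_t-\theta^*\rangle\ge ta_t-(t-1)a_{t-1}-2t\varepsilon^3.$$
Summing gives $\mathbb Ea_T\le C\varepsilon$, and hence $\mathbb EF(\theta_T)-F(\theta^*)\le C\varepsilon$.

The anchors and the estimates $\hat y$ cost $O(n\log T+Tb)=O(\Lambda\log^2(1/\varepsilon))$ queries. The Jacobian estimates cost $T$ queries with BP and $2dT$ without it. ∎

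*Proof of the upper bound in Theorem 2.* We combine (4) with the conversion of Cutkosky et al. (2023).

**Procedure and Cost.** Run $H=\lceil1/(\delta\varepsilon)\rceil$ blocks of $T=\lceil\varepsilon^{-2}\rceil$ steps from $\theta_0=0$. Put $D=\delta/T$, $\eta=\delta\varepsilon/\sqrt d$ and $b=\lceil d/\varepsilon^2\rceil$. Set $\theta_t=\theta_{t-1}+Dp_t$, where $p_t$ follows OGD on $\mathbb B$ with step $\varepsilon$, restarted in each block. Feed it $\hat g_t(0)$, computed at a uniform point $\theta'_t$ of the segment $[\theta_{t-1},\theta_t]$.

Estimate the anchor afresh from $\lceil\eta^{-2}\rceil$ samples every $\lceil1/D\rceil$ steps. In between, update it with $\lceil D/\eta^2\rceil$ sample differences per step. Successive points $\theta'_t$ are within $2D$, so $\mathbb E\|e_t\|^2\le C\eta^2$. By (4), the expected bias is $O(\varepsilon)$. The total cost is
$$O\big(HT(D/\eta^2+b+d)\big)=O\big(d\delta^{-2}\varepsilon^{-3}+d\delta^{-1}\varepsilon^{-5}\big).$$

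**Expected Descent.** The expected change of $F_\delta$ in step $t$ is $D\,\mathbb E\langle\nabla F_\delta(\theta'_t),p_t\rangle$. Let $\bar g$ be the average of these gradients over a block. Apply (7) with the unit comparator opposite to $\sum_t\hat g_t$. The regret, the summed bias and the norm of the summed martingale noise each have expectation $O(\varepsilon T)$. The block therefore changes $\mathbb EF_\delta$ by at most $-\delta\,\mathbb E\|\bar g\|+C\delta\varepsilon$.

The total decrease is at most $1+\delta$, so a uniformly chosen block has $\mathbb E\|\bar g\|\le C\varepsilon$. Output its starting point. Apart from Gaussian mass at most $e^{-d/2}\le\varepsilon$, the vector $\bar g$ averages gradients of $F$ within $3\delta$ of that point. Thus $\mathbb E\operatorname{dist}(0,\partial_{3\delta}F(\hat\theta))\le C\varepsilon$. ∎

### A.3 A Public Codebook with a Statistical Key

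**Lemma 1.** *Let $d'\ge2$, $q\le1/d'$, $\tau=3\sqrt{\log(2/q)/d'}\le1$ and $0<R\le1$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^{d'}$, and distributions $P_1,\dots,P_M$ on the unit sphere of some $\mathbb R^{m_0}$ with means $u_1,\dots,u_M$, having two properties.*

1. *$\|u_k\|=R$, and $\langle u_k,u_l\rangle\le R^2/2$ for $k\ne l$.*
2. *Let $k$ be uniform. Suppose a procedure sees at most $c/R^2$ independent draws from $P_k$, has no other information about $k$, and lists $Q$ vectors. The probability that some nonzero listed $\theta$ has $|\langle v_k,\theta\rangle|\ge\tau\|\theta\|$ is at most $\sqrt{2Q}\,q^{1/4}$.*

*Proof.* **Directions.** Draw $M=\lceil d'q^{-2}\log(5/\tau)\rceil$ independent uniform vectors from $\{\pm1/\sqrt{d'}\}^{d'}$. Fix a $\tau/2$-net of the sphere with at most $(5/\tau)^{d'}$ points. A net point has absolute inner product at least $\tau/2$ with a given $v_k$ with probability at most $2e^{-d'\tau^2/8}\le q$. By Hoeffding's inequality, the fraction of such $k$ exceeds $2q$ with probability at most $e^{-2Mq^2}$. A union bound gives a codebook in which every $\theta\ne0$ has $|\langle v_k,\theta\rangle|\ge\tau\|\theta\|$ for at most $2qM$ indices.

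**Keys.** Take $m_0=\lceil16\log M\rceil+1=O(\log(1/q))$. Another union bound gives sign vectors $\sigma_k\in\{\pm1\}^{m_0}$ with pairwise inner products at most $m_0/2$. Let $P_k$ be the product distribution on $\{\pm m_0^{-1/2}\}^{m_0}$ with mean $u_k=R\sigma_k/\sqrt{m_0}$. This gives property 1.

**Change of Measure.** If the draws were uniform on the cube, the list would be independent of $k$, and the event in property 2 would have probability at most $2Qq$. The likelihood ratio of $n\le c/R^2$ draws has second moment $(1+R^2)^{m_0n}\le q^{-1/2}$. Cauchy–Schwarz completes the proof. ∎

**The Decoder.** Fix an odd $C^2$ function $\phi$ with $\phi(s)=s$ on $[-1,1]$, $0\le\phi'\le1$, and $\phi'=0$ outside $[-2,2]$. Put $\kappa(s)=(1-4s^2)_+^2$. For $0<A\le R$, define
$$\Gamma(z,u)=\sum_kA\,\phi\big(\langle v_k,z\rangle/A\big)\,\kappa\big(\|u-u_k\|/R\big).$$
The keys are $R$-separated, so at most one summand is nonzero at any point. Hence $|\Gamma|\le2A$ and $\Gamma$ is $C$-Lipschitz. Differentiating twice shows that $(z,u)\mapsto\Gamma(az,u)$ has a $C(a^2/A+A/R^2)$-Lipschitz gradient.

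For $\chi\in[0,1]$ and $l\ne k$, property 1 gives $\|\chi u_k-u_l\|^2\ge3R^2/4$. Therefore
$$\Gamma(z,\chi u_k)=A\,\phi\big(\langle v_k,z\rangle/A\big)\,\kappa(1-\chi).\tag{12}$$

### A.4 Lower Bounds for Convex Objectives

Let $S_\rho(x,y)=\frac12(x+y+H_\rho(x-y))$, where $H_\rho(t)=|t|$ for $|t|\ge\rho$ and $H_\rho(t)=(t^2+\rho^2)/(2\rho)$ otherwise. This function is convex, nondecreasing in each argument, Lipschitz and $O(1/\rho)$-smooth. It is at least $\max\{x,y\}$, with equality when $|x-y|\ge\rho$.

*Proof of the BP lower bound in Theorem 1.*

**Construction.** Apply Lemma 1 with $d'=d$ and $q=d^{-20}$. Let $a$ be a sufficiently large constant multiple of $\varepsilon$. The hypotheses ensure $8\tau\le a\le1/2$. Set
$$\rho=\max\{2a,1/\beta\},\qquad A=a^2\max\{16\tau,1/\beta\},\qquad R=\max\{A,\sqrt{A/\beta}\}.$$
Then $8a\tau\rho\le A\le\rho/2$, and each of $1/\rho$, $a^2/A$ and $A/R^2$ is at most $\beta$.

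Draw $k$ uniformly, let $x\sim P_k$, and write $s=\langle v_k,\theta\rangle$. Define
$$W(\theta)=\max\{\langle g,\theta\rangle:\|g\|\le1,\ |\langle g,v_k\rangle|\le\tau\},$$
$$t_1=\max\{W,\rho/2\},\qquad t_2=\max\{2\rho-as+A\phi(as/A),\ t_1-2\rho\},$$
$$h(\theta,x)=(t_1,t_2,\theta,x),\qquad \Phi(t_1,t_2,z,u)=S_\rho\big(t_1,\ t_2-\Gamma(az,u)\big).$$
The function $\Phi$ does not depend on $k$, and Assumption 1 holds up to constants.

**The Objective.** By (12),
$$F=S_\rho\big(t_1,\ \max\{2\rho-as,\ t_1-2\rho-A\phi(as/A)\}\big).$$
The second entry of the maximum is at most $t_1-\rho$, and $S_\rho(t_1,\cdot)$ is constant up to that value. Thus $F=S_\rho(t_1,2\rho-as)$, which is convex.

Since $W(v_k)=\tau\le\rho/2$, we have $F(v_k)=2\rho-a$. On the other hand, $F(\theta)\ge2\rho-a\tau$ whenever $|s|\le\tau$.

**What a Query Reveals.** Suppose that $\theta=0$ or $|s|<\tau\|\theta\|$. We claim that, throughout a neighbourhood of $\theta$,
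$$t_1=\max\{\|\theta\|,\rho/2\},\qquad t_2=\max\{2\rho,\|\theta\|-2\rho\}.\tag{13}$$
This is immediate near zero. On the open cone $|s|<\tau\|\theta\|$ we have $W=\|\theta\|$. If $\|\theta\|\le8\rho$, then $|as|\le A$, so the first entry defining $t_2$ equals $2\rho$. If $\|\theta\|>8\rho$, that entry is at most $2\rho+\|\theta\|/2\le\|\theta\|-2\rho$. This proves (13).

Consider an algorithm with at most $c/R^2\le d^3$ queries. Run it with (13) in place of the first two coordinates of $h$. Its only information about $k$ then comes from the draws of $x$. By Lemma 1, with probability at least $1/2$, each of its queries and its output is zero or lies in the open cone. On this event the true run is identical, and its error is at least $a(1-\tau)$. Finally,
$$R^{-2}\ge c\,\varepsilon^{-2}\min\{\beta^2,\ \beta/\tau,\ (\varepsilon\tau)^{-2}\}\ge c\Lambda/\log d.\qquad∎$$

*Proof of the two-pass lower bound in Theorem 1.* It remains to show $N_{\rm 2F}\ge cd/\varepsilon^2$. We adapt the argument of Duchi et al. (2015) to our class.

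Let $\sigma\in\{\pm1\}^d$ be uniform, $a=C\varepsilon\le1/5$, and $x\sim\mathcal N(a\sigma/\sqrt d,\ I/d)$. Take $h=(\|\theta\|-3,\ \langle x,\operatorname{Proj}_{5\mathbb B}\theta\rangle)$ and $\Phi=S_1$. Outside $5\mathbb B$, the first coordinate of $\mu$ exceeds the second by at least 1, with or without the projection. Hence $F=S_1(\|\theta\|-3,\ a\langle\sigma,\theta\rangle/\sqrt d)$. This function is convex and equals its second argument on $\mathbb B$.

After orthogonalization against earlier queries to the same sample, each informative value query measures $x$ along a unit vector $v$ with fresh Gaussian noise. Flipping $\sigma_j$ contributes $2a^2v_j^2$ to the Kullback–Leibler divergence between transcripts. For $Q\le d/(4a^2)$ queries, the divergence averaged over $j$ is at most $1/2$.

By Pinsker's inequality, the posterior mean $\bar\sigma$ satisfies $\mathbb E\|\bar\sigma\|^2\le\sum_j\mathbb E|\bar\sigma_j|\le d/2$. Thus $\mathbb EF(\hat\theta)\ge-a/\sqrt2$, whereas $\min_{\mathbb B}F=-a$. ∎

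### A.5 Lower Bound for Nonconvex Objectives

*Proof of the lower bound in Theorem 2.* We place $N=\lfloor1/(2\varepsilon)\rfloor$ independent keys along a hidden path. Apply Lemma 1 with $d'=d-N$ and $q=(\delta/d)^{20}$. Put $\alpha=15\tau\delta$ and $A=R=\varepsilon\alpha$. The hypotheses make $N\tau$ and $\delta$ smaller than any prescribed absolute constant.

**Construction.** Draw independent uniform indices $k_1,\dots,k_N$. Recursively choose $U_j\in\mathbb R^{d\times d'}$, as a function of $k_1,\dots,k_{j-1}$, with orthonormal columns orthogonal to $a_1,\dots,a_{j-1}$. Set $a_j=U_jv_{k_j}$, so that the $a_j$ are orthonormal. Write
$$s_j=\langle a_j,\theta\rangle,\qquad r_j=\operatorname{dist}\big(\theta,\operatorname{span}(a_1,\dots,a_{j-1})\big),\qquad t_j=\tau(r_j+\delta),$$
with $r_0=1$. Define
$$\psi_j=r_j+\sum_{i<j}\big(2t_i-\min\{s_i,1\}\big)+\sum_{i=j}^N(-s_i-t_i)_+,\qquad f=\min_{1\le j\le N+1}\psi_j.$$
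For $j\le N$, let $\chi_j$ be $\min\{4r_{j-1}-1,\ 2-16r_j\}$ clipped to $[0,1]$. These weights have disjoint supports, since $\chi_j>0$ requires $r_{j-1}>1/4$ and $r_j<1/8$.

A sample consists of independent parts $x^{j}\sim P_{k_j}$. Set
$$h=\Big(\varepsilon f,\ \sum_j\chi_jU_j^\top\theta,\ \sum_j\chi_jx^j\Big),\qquad \Phi(t,z,u)=t-2\Gamma(\varepsilon z,u).$$
The function $f$ is $O(\sqrt N)$-Lipschitz, and $\|U_j^\top\theta\|\le r_j\le1/8$ on the support of $\chi_j$. Assumption 1 therefore holds up to constants. By (12),
$$F=\varepsilon(f+E),\qquad E=-2\alpha\sum_j\phi(\chi_js_j/\alpha)\,\kappa(1-\chi_j).$$
Since $f(0)\le0$ and $f\ge-N$, we have $F(0)-\inf F\le1$.

The $j$th summand vanishes unless $\chi_j>1/2$, and then $\phi'$ vanishes unless $|s_j|\le4\alpha$. Its derivative in $\chi_j$ is thus $O(\alpha)$. Almost everywhere on the support of $\chi_j$,
$$\nabla E=-\lambda a_j+O(\alpha),\quad \lambda\ge0,\qquad\text{with }\lambda=2\text{ if }\chi_j=1\text{ and }|s_j|\le\alpha.\tag{14}$$

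**No Early Stationary Points.** We have
$$\psi_{i+1}-\psi_i=r_{i+1}-r_i+2t_i-\min\{s_i,1\}-(-s_i-t_i)_+\le r_{i+1}-r_i+3t_i.\tag{15}$$
If $\psi_l$ attains the minimum at a point, then $\psi_l\le\psi_{N+1}$ there. Summing (15) gives $r_l-r_{N+1}\le3N\tau(r_l+\delta)$, and hence
$$r_l+\delta\le1.1\,(r_{N+1}+\delta).\tag{16}$$

Fix $\theta$ with $|s_N|<t_N$. We exhibit one unit direction along which $f+E$ has derivative at most $-0.4$ at almost every $\theta'$ within $\delta$ of $\theta$. Let $\psi_l$ be a minimizing piece at $\theta'$. The terms $t_i$ contribute at most $2N\tau$ to its directional derivative. Put $\rho=r_{N+1}(\theta)$.

*Case 1: $\rho\ge4\delta$.* Move opposite to the component of $\theta$ orthogonal to all the $a_i$. This leaves every $s_i$ unchanged. By (16), the derivative of $r_l$ is at most $-(\rho-\delta)/(1.1(\rho+2\delta))\le-0.45$. The other terms contribute $O(N\tau+\alpha)$.

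*Case 2: $\rho<4\delta$.* Here $r_N\le4\delta+\tau(r_N+\delta)$, so $s_N(\theta)<3/4$. Let $j$ be the first index with $s_j(\theta)<3/4$, and move along $a_j$. At $\theta'$, (16) gives $r_l+\delta<7\delta$. This excludes $l<j$, for which $r_l\ge s_l>1/2$.

- If $l>j$, then $r_l$ does not depend on $s_j$, and $-\min\{s_j,1\}$ contributes $-1$.
- If $l=j$ and $s_j<-t_j$, then $r_j$ is decreasing and the $j$th hinge contributes $-1$.
- If $l=j$ and $s_j\ge-t_j$, then $\psi_j\le\psi_{j+1}$ and (15) force $s_j\le2t_j$. Thus $|s_j|\le\alpha$, and also $\chi_j=1$. The term $r_j$ contributes at most $1$, while $E$ contributes $-2$.

By (14), the derivative is at most $-1+O(N\tau+\alpha)$ in each subcase. The two cases together show that
$$|s_N|<t_N\quad\Longrightarrow\quad\operatorname{dist}\big(0,\partial_{\delta/2}F(\theta)\big)\ge0.4\,\varepsilon.\tag{17}$$

**One Key at a Time.** Suppose that $|s_i|<t_i$ for all $i\ge j$, which is an open condition. The hinges with $i\ge j$ vanish. Since $r_i-r_{i+1}\le|s_i|$, equation (15) gives $\psi_{i+1}>\psi_i$ for $i\ge j$. The same bound on $r_i-r_{i+1}$ gives $\chi_i=0$ for $i>j$.

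Deleting these hinges, pieces and weights defines a map $h^{(j)}$ that depends only on $k_1,\dots,k_{j-1}$ and $x^1,\dots,x^j$. It has the same germ as $h$ at every point satisfying the condition.

Split $Nn_0$ queries into $N$ blocks of length $n_0=\lfloor c/R^2\rfloor$, and attach the output to the last block. Simulate the algorithm by answering block $j$ with $h^{(j)}$. Fix $i\ge j$, and condition on all indices other than $k_i$ and all sample parts other than $x^i$. The vectors $U_i^\top\theta$ arising in block $j$ then depend on $k_i$ only through at most $n_0$ draws from $P_{k_i}$.

Since $\|U_i^\top\theta\|\le r_i$, Lemma 1 applies to the event that some point in block $j$ has $|s_i|\ge t_i$. A union bound over $i\ge j$, using $N^2\le d$ and $n_0\le d^2/\delta^2$, gives total probability at most
$$N^2\sqrt{2(n_0+1)}\;q^{1/4}\le\tfrac12.$$
Outside this event, the simulated and true runs coincide and (17) applies to the output. After rescaling $\delta$ and $\varepsilon$ by constants, any successful algorithm therefore needs more than
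$$Nn_0\ge\frac{c}{\varepsilon^3\tau^2\delta^2}\ge\frac{c\,d}{\delta^2\varepsilon^3\log(d/\delta)}$$
queries. ∎
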